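# Subset Selection Competes with Every Monotone Penalty for Twice Differentiable Convex Losses on Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The elastic net, the Mnet and the weighted Mnet were proposed because sparse selection can predict poorly when covariates are highly correlated. We determine how large the advantage of such penalties can be. The design is arbitrary, and an oracle who knows the true regression function may choose the whole penalty.

We prove that if any convex sign-symmetric penalty attains prediction risk $r$, then subset selection attains risk $O(\sqrt{r\log p}+1/n)$. No estimator improves this guarantee by more than a factor of order $\sqrt{\log\{e/(r\log p)\}}$. Every penalty that is nondecreasing in the absolute coefficients, convex or not, obeys a similar bound with $(r\log^2p)^{1/4}$ in place of $\sqrt{r\log p}$. The upper bounds hold for a class of convex losses that includes the squared and logistic losses.

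For the squared loss, the fourth-root bound also covers the post-scaled weighted Mnet, and the threshold $r\log^2p\to0$ is necessary. The correlation weights of that method attain the largest possible gain over the ideal subset.

**Keywords:** weighted Mnet penalty, subset selection, oracle inequality, highly correlated covariates, Lewis weights

# Chapter 1. Introduction

## 1.1 Overview

Many penalties have been designed for highly correlated covariates. Examples are the elastic net of Zou and Hastie [2005], OSCAR of Bondell and Reich [2008], the $l_1$ plus $l_\infty$ penalty of Wu et al. [2009] and the Mnet of Huang et al. [2010]. Kim [2014] studied the weighted Mnet for twice differentiable convex losses, with an oracle weighted ridge estimator as its benchmark. That analysis needs bounded sparse eigenvalues and large signal coefficients.

The motivation for these methods is that averaging many correlated covariates can be better than selecting a few. This raises two questions. How much better can the best penalty be? And how closely can one approach its risk without knowing which penalty it is?

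We answer both questions for convex penalties, with no condition on the design, and we give bounds for nonconvex ones. The results are the following.

- If any monotone penalty predicts well, then the true predictor is close to the span of a few covariates. We obtain the exact worst-case order of this relation for convex penalties and for the post-scaled weighted Mnet.
- Hence one estimator, subset selection, competes with all these penalties at once. The comparison covers every choice of weights, groups, shapes and tuning parameters.
- Against convex penalties, the square-root loss is unavoidable for every estimator. Consistency can be inherited uniformly over designs exactly when $r\log p\to0$. For the post-scaled weighted Mnet, the condition is $r\log^2p\to0$.

## 1.2 Outline of the paper

Chapter 2 reviews earlier comparisons. Chapter 3 states the upper bounds and Chapter 4 the lower bounds. Chapter 5 lists what remains open. The Appendix contains all proofs.

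# Chapter 2. Literature Review: Comparisons of Penalized Methods on High Dimensions

## 2.1 Oracle inequalities for sparse methods

For orthogonal designs, Donoho and Johnstone [1994] showed that thresholding mimics ideal coordinatewise shrinkage within a factor of order $\log p$. For arbitrary designs, Foster and George [1994] obtained the same factor relative to the ideal subset; see also Birgé and Massart [2001]. The two benchmarks are comparable under orthogonality. Under correlation, shrinkage can be polynomially better than every subset.

Maurey's sampling argument (Pisier [1981]) gives sparse approximations when the $l_1$ norm of the coefficients is controlled. Zhang [2013] obtained nearly minimax estimators over $l_q$ balls, $q\le1$, for every design. These results start from an assumption on the coefficients. Our starting point is only that some penalty performs well.

The "bet on sparsity" principle of Hastie et al. [2009, Section 16.2.2] recommends sparse methods on the ground that dense problems are hard for all methods. Theorem 1 proves a form of this principle for each design and each signal.

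## 2.2 Comparisons for correlated covariates

Zhang et al. [2017] constructed designs on which coordinate-separable penalties have local minima much worse than subset selection. We bound the gap in the opposite direction.

For quadratic penalties, Dhillon et al. [2013] compared ridge with principal component regression. Bellec and Yang [2019] showed that tuning the scalar multiplier of a given penalty matrix costs only a constant times the noise variance. For general convex penalties, Bellec [2018] gave risk lower bounds in terms of quantities that depend on the penalty. We know of no published oracle inequality that is uniform over all convex sign-symmetric penalties on arbitrary designs.

## 2.3 Sources of the methods

The proofs use a regularized form of the weights of Lewis [1978] and the geometric Brascamp–Lieb inequality of Ball [1989]. Ball [1991] combined these two tools to bound volume ratios.

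Writing ridge as an average of subset regressions goes back to Leamer and Chamberlain [1976]. The quadratic bound on a concave penalty is the local quadratic approximation of Fan and Li [2001]. Comparing a fit with an independent copy of the data is standard in the theory of covariance penalties (Efron [2004]).

# Chapter 3. Theoretical Properties: Subset Selection against an Oracle Penalty

## 3.1 Definitions and estimators

Let $X$ be any fixed $n\times p$ matrix with columns $x_1,\dots,x_p$, and let $y_1,\dots,y_n$ be independent. The true predictor $\mu\in\mathbb R^n$ need not lie in the column space of $X$. We write $|\cdot|$ for the Euclidean norm and $\xi_i=-l'(y_i,\mu_i)$ for the scores. Derivatives of the loss $l$ refer to its second argument.

**A1** The function $l(y,\cdot)$ is convex and twice differentiable, with $l''\le1$.

**A2** We have $E\xi_i=0$, $E|\xi_i|\ge v>0$, $E\xi_i^2\le\sigma^2$ and $|\mu|^2\le Bn$.

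The bound 1 in A1 is a normalization. The squared loss means $l(y,t)=(y-t)^2/2$.

A penalty $J:\mathbb R^p\to[0,\infty]$ with $J(0)=0$ is **monotone** if $J(\beta)\le J(b)$ whenever $|\beta_j|\le|b_j|$ for all $j$. A convex penalty is monotone exactly when it is invariant under coordinatewise sign changes. Examples are all weighted versions of the ridge, LASSO, elastic net, group LASSO, OSCAR and $l_\infty$ penalties.

A monotone penalty is of **Mnet type** if, for every $b$ with $J(b)<\infty$, there is $w\in[0,\infty]^p$, finite on the support of $b$, such that
$$
J(\beta)\le J(b)+\frac12\sum_jw_j(\beta_j^2-b_j^2)\qquad\text{for all }\beta. \tag{3.1}
$$
Here $\infty\cdot0=0$. This holds for $J(\beta)=\sum_jf_j(\beta_j^2)$ with finite, concave and nondecreasing $f_j$. In particular it holds for SCAD, MCP and the weighted Mnet with any weights.

Let $\hat\beta^J$ be a measurable global minimizer of
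$$
\sum_il\big(y_i,(X\beta)_i\big)+J(\beta).
$$
We consider penalties for which such a minimizer exists. The penalty may depend on $X$, $\mu$ and the law of the data, but not on the observed responses. A **post-scaled** estimator is $c\hat\beta^J$ with a fixed $c\ge1$. Kim [2014] uses $c=1+\lambda_2$.

The **risk** of a fitted predictor $\hat\mu$ is $E|\hat\mu-\mu|^2/n$.

## 3.2 Comparison with the ideal subset

Let $P_A$ be the projection onto the span of $\{x_j:j\in A\}$, and define
$$
Q(\tau)=\min_{A\subset\{1,\dots,p\}}\big\{|\mu-P_A\mu|^2+\tau|A|\big\}.
$$
In the linear model with error variance $\sigma^2$, $Q(\sigma^2)/n$ is the risk of least squares on the ideal subset.

**Theorem 1.** *Assume A1 and A2. There is a constant $C$, depending only on $v,\sigma,B$, with the following property. If an estimator in the table has risk $r$, then*
$$
Q(\tau)/n\le C\,\psi(r,\tau)\qquad\text{for every }\tau\ge1.
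$$

| Case | Estimator | $\psi(r,\tau)$ |
|---|---|---|
| (a) | $\hat\beta^J$, with $J$ convex and monotone | $\sqrt{\tau r}$ |
| (b) | $\hat\beta^J$, with $J$ of Mnet type | $\tau\sqrt r$ |
| (c) | $\hat\beta^J$, with $J$ any monotone penalty | $\sqrt\tau\,r^{1/4}$ |
| (d) | $c\hat\beta^J$, with $J$ of Mnet type, any $c\ge1$ and squared loss | $\sqrt\tau\,r^{1/4}$ |
| (e) | a posterior mean under a normal scale mixture | $\tau\sqrt r$ |

In case (e), $y\sim N(\mu,\sigma^2I)$ and the working likelihood is $N(X\beta,\sigma^2I)$. Given $w$, the $\beta_j$ are independent $N(0,\sigma^2/w_j)$, and $w$ has any distribution on $(0,\infty]^p$. This includes the horseshoe and Gaussian spike-and-slab priors.

**Corollary.** *Consider the squared loss and a sequence of problems satisfying A2 with fixed constants. Some sequence of monotone penalties has risk tending to zero if and only if there are sets $A_n$ with $|A_n|=o(n)$ and $|\mu-P_{A_n}\mu|^2=o(n)$.*

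Necessity is case (c) with $\tau=1$. For sufficiency, use the penalty that is zero for vectors supported on $A_n$ and infinite otherwise.

**Remark.** Some restriction such as monotonicity is needed. Take $X=I$, standard normal errors and $\mu\in\{-1,1\}^n$, so that $Q(1)=n$. A Laplacian penalty supplied with the true signs forces the fit into the span of $\mu$ as its multiplier grows, and its risk tends to $1/n$.

In contrast, take the squared loss and the Laplacian penalty built from the sample correlations, with multiplier less than one. It gives a post-scaled weighted ridge estimator, by the identity of Kim and Jeon reviewed in Kim [2014, Section 2.3]. Case (d) therefore applies to it.

## 3.3 Oracle inequality

To estimate the subset we add one condition.

**A3** There are $a\in(0,1]$ and a closed interval $\mathcal I$ containing every $\mu_i$ such that $l''\ge a$ on $\mathcal I$. Also $Ee^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all real $t$.

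Put $\tau_0=4\sigma^2\log(2p)/a$, and let $\hat\beta^{sub}$ minimize
$$
\sum_i\Big\{l\big(y_i,(X\beta)_i\big)+\frac a2\operatorname{dist}^2\big((X\beta)_i,\mathcal I\big)\Big\}+\tau_0\|\beta\|_0 .
$$
For the squared loss we take $\mathcal I=\mathbb R$, and this is ordinary $l_0$ penalized least squares. Logistic regression with bounded true log odds also satisfies A1–A3.

**Theorem 2.** *Assume A1–A3. If any estimator in Theorem 1 has risk $r$, then*
$$
\frac1nE|X\hat\beta^{sub}-\mu|^2\le C\Big\{\psi\big(r,\log(2p)\big)+\frac1n\Big\},
$$
*where $C$ depends only on $a,v,\sigma,B$. In particular,*
$$
\frac1nE|X\hat\beta^{sub}-\mu|^2\le C\Big\{\log(2p)\,\inf_J\frac1nE|X\hat\beta^J-\mu|^2\Big\}^{1/2}+\frac Cn,
$$
*where the infimum is over all convex monotone penalties.*

No eigenvalue condition, column normalization or bound on the coefficients is used.

# Chapter 4. Examples and Lower Bounds

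In this chapter $y\sim N(\mu,I)$, the loss is squared, $4/n\le r\le1$, and $c_0>0$ denotes an absolute constant. In each design the columns have equal length.

## 4.1 Equally correlated covariates

**Theorem 3.** *Each of the following holds for some equicorrelated design with $p=n-1$ and some $\mu$ with $|\mu|^2\le n$.*

1. *Ordinary ridge has risk at most $r$, while $Q(\tau)/n\ge c_0\min\{1,\sqrt{\tau r}\}$ for all $\tau\ge1$.*
2. *Post-scaled weighted ridge, with $c=2$ and penalty $\frac12\sum_jw_j\beta_j^2$, where $w_j=\sum_k|x_j^Tx_k|$, has risk at most $r$, while $Q(\tau)/n\ge c_0\min\{1,\sqrt\tau\,r^{1/4}\}$ for all $\tau\ge1$.*

Thus cases (a) and (d) of Theorem 1 are sharp up to constants. After scaling the columns, the estimator in part 2 is the post-scaled weighted $l_2$ estimator in Kim [2014], with its correlation weights and $\lambda_2=1$.

## 4.2 Lower bounds for all estimators

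**Theorem 4.** *Let $p\ge\max\{n^2,500\}$. Each of the following holds for some $n\times p$ design and some finite set $\mathcal M$ in its column space, with $|\mu|^2\le n$ on $\mathcal M$.*

1. *Suppose $\rho=r\log p\le1$. For each $\mu\in\mathcal M$, some separable convex monotone penalty has risk at most $r$, but*
$$
\inf_{\hat\mu}\max_{\mu\in\mathcal M}\frac1nE|\hat\mu-\mu|^2\ge c_0\sqrt{\frac{\rho}{\log(e/\rho)}}.
$$
2. *Suppose $r\log^2p\le1$. For each $\mu\in\mathcal M$, a post-scaled weighted ridge estimator on the true support has risk at most $r$, but*
$$
\inf_{\hat\mu}\max_{\mu\in\mathcal M}\frac1nE|\hat\mu-\mu|^2\ge c_0\,(r\log^2p)^{1/3}.
$$

*The infima are over all estimators, which may know $X$ and $\mathcal M$.*

Together with Theorem 2, this gives the two consistency thresholds stated in Chapter 1.

# Chapter 5. Concluding remarks

Penalties for correlated covariates can gain a great deal over selection, but the gain has a limit that does not depend on the design. If the ideal subset has risk $\delta$, no convex monotone penalty has risk of smaller order than $\delta^2$. Under the squared loss, no post-scaled weighted Mnet has risk of smaller order than $\delta^4$. Both orders are attained.

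The results concern fixed-design prediction and global minimizers. They give no fast algorithm for subset selection. Condition A1 excludes the Poisson and exponential losses.

Three gaps remain.

- Theorems 2 and 4 differ by $\sqrt{\log(e/\rho)}$ for convex penalties.
- Against the post-scaled oracle, the best exponent over all estimators lies between $1/4$ and $1/3$.
- We do not know whether the exponent in case (c), or the power of $\tau$ in cases (b) and (e), can be improved.

# Appendix

## Proof of Theorem 1

For $w\in[0,\infty]^p$, define the symmetric matrix $S_w$ by
$$
x^T(I-S_w)x=\min_\beta\Big\{|x-X\beta|^2+\sum_jw_j\beta_j^2\Big\}.
$$
Then $0\preceq S_w\preceq I$. For positive weights, $S_w=I-(I+\sum_jx_jx_j^T/w_j)^{-1}$, and zero weights are obtained as limits. In particular, $\operatorname{tr}S_{w/t}\le t\operatorname{tr}S_w$ for $t\ge1$. We use Lemmas 1 and 2, which follow this proof.

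Put
$$
L(\theta)=\sum_i\{l(y_i,\theta_i)-l(y_i,\mu_i)\},\qquad
q(\theta)=-\xi^T(\theta-\mu)+\tfrac12|\theta-\mu|^2 .
$$
By A1,
$$
-\xi^T(\theta-\mu)\le L(\theta)\le q(\theta). \tag{A.1}
$$

Since $Q(\tau)\le|\mu|^2\le Bn$, we may assume $\psi(r,\tau)\le1$, and so $r\le1$. Write
$$
\hat\beta=\hat\beta^J,\quad \hat\mu=X\hat\beta,\quad e=\hat\mu-\mu,\quad g=-\nabla L(\hat\mu),\quad R=E|e|^2,\quad \Gamma=E\,\xi^Te .
$$
Here $R$ is finite and $\Gamma\le\sigma\sqrt{nR}$. Except in case (d), $R=nr$. By (A.1), $L(\hat\mu)$ is integrable. So is $J(\hat\beta)$, because $0\le J(\hat\beta)\le L(0)-L(\hat\mu)$.

Condition A1 gives $|\xi-g|\le|e|$ and $(\xi-g)^Te\ge0$. Expanding
$$
g^T\hat\mu=\xi^T\mu+\xi^Te-(\xi-g)^T\mu-(\xi-g)^Te,
$$
we obtain
$$
E\,g^T\hat\mu\le\Delta:=(\sigma+\sqrt B)\sqrt{nR}. \tag{A.2}
$$

**Case (a).** Fix $b$ with $J(b)<\infty$. Optimality gives $X^Tg\in\partial J(\hat\beta)$. Apply the subgradient inequality at the vector whose $j$th coordinate has absolute value $|b_j|$ and the sign of $x_j^Tg$. This vector has penalty $J(b)$, so
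$$
\sum_j|b_j||x_j^Tg|\le g^T\hat\mu+J(b)-J(\hat\beta).
$$
Take expectations, and apply Lemma 1 with the weights from Lemma 2. This yields
$$
Q(\tau)\le|Xb-\mu|^2+\frac{800\sqrt\tau}{v}\{\Delta+J(b)-EJ(\hat\beta)\}+\frac{8000\,\tau R}{v^2}.
$$
Now integrate $b$ with respect to the law of $\hat\beta$. The penalty terms cancel, and
$$
Q(\tau)\le R+\frac{800\sqrt\tau\,\Delta}{v}+\frac{8000\,\tau R}{v^2}.
$$
As $\tau r\le1$, the right side is at most $Cn\sqrt{\tau r}$.

**A quantity for cases (b)–(d).** For fixed $b$ with $J(b)<\infty$, let
$$
H(b)=|Xb-\mu|^2+2J(b)-2E\{L(\hat\mu)+J(\hat\beta)\}.
$$
By (A.1),
$$
EH(\hat\beta)=R-2EL(\hat\mu)\le R+2\Gamma. \tag{A.3}
$$
For the squared loss $L=q$, so $EH(\hat\beta)=2\Gamma$.

**Case (b).** Fix $b$ and weights $w$ satisfying (3.1), and put $W=\sum_jw_jb_j^2$. Optimality, (3.1) and (A.1) give
$$
L(\hat\mu)+J(\hat\beta)\le J(b)-\frac W2+\frac12\big\{(\mu+\xi)^T(I-S_w)(\mu+\xi)-|\xi|^2\big\}.
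$$
We have $E\xi^TS_w\xi\ge v^2\operatorname{tr}S_w$ and $\mu^T(I-S_w)\mu\le|Xb-\mu|^2+W$. Taking expectations therefore gives
$$
v^2\operatorname{tr}S_w\le H(b). \tag{A.4}
$$

This inequality is deterministic, so we may use it at $b=\hat\beta$ for each sample. For that choice, (3.1) shows that $t\mapsto L(t\hat\mu)+t^2W/2$ is minimized at $t=1$. Hence $W=g^T\hat\mu$. By Lemma 1, every sample satisfies
$$
Q(\tau)\le|e|^2+g^T\hat\mu+\tau H(\hat\beta)/v^2 .
$$
By (A.2) and (A.3),
$$
Q(\tau)\le R+\Delta+\tau(R+2\Gamma)/v^2\le Cn\tau\sqrt r.
$$

**Case (c).** Fix $b$ with $J(b)<\infty$. Let $\tilde\mu_b$ be the Euclidean projection of $\mu+\xi$ onto $\{X\beta:|\beta_j|\le|b_j|\text{ for all }j\}$. Monotonicity, (A.1) and the projection inequality give
$$
L(\hat\mu)+J(\hat\beta)\le q(\tilde\mu_b)+J(b)\le q(Xb)-\tfrac12|\tilde\mu_b-Xb|^2+J(b).
$$
Thus $E|\tilde\mu_b-Xb|^2\le H(b)$, and
$$
E|\tilde\mu_b-\mu|^2\le2|Xb-\mu|^2+2H(b).
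$$
Under the law of $\hat\beta$, the right side has mean at most $4(R+\Gamma)$. So there is a fixed $b$ for which $\tilde\mu_b$ has risk at most $4(1+\sigma)\sqrt r$.

The fit $\tilde\mu_b$ is a penalized least squares fit to the response $\mu+\xi$. Its penalty is zero on a box and infinite outside, which is convex and monotone. Case (a) applied to this fit proves (c).

**Case (d).** Now $E|c\hat\mu-\mu|^2=nr$ and $y=\mu+\xi$. Therefore
$$
c\Gamma=E\,\xi^T(c\hat\mu-\mu)\le\sigma n\sqrt r,
$$
$$
c\,E\,g^T\hat\mu\le E\,y^T(c\hat\mu)\le|\mu|^2+|\mu|\sqrt{nr}+c\Gamma\le Cn .
$$
Let $w$ satisfy (3.1) at $\hat\beta$, and let $s\ge1$. Apply Lemma 1 with coefficients $c\hat\beta$ and weights $w/(cs)$. By (A.4) and $W=g^T\hat\mu$,
$$
Q(\tau)\le|c\hat\mu-\mu|^2+\frac{c\,g^T\hat\mu}{s}+\frac{\tau cs\,H(\hat\beta)}{v^2}.
$$
Since $EH(\hat\beta)=2\Gamma$, we get $Q(\tau)/n\le r+C/s+C\tau s\sqrt r$. Take $s=(\tau\sqrt r)^{-1/2}\ge1$, or let $s\to\infty$ if $r=0$.

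**Case (e).** Here $\hat\mu=E(S_wy\mid y)$, and we define $e,g,R,\Gamma$ from it using the squared loss. Inequality (A.2) did not use optimality and still holds.

Relative to its prior, the posterior density of $w$ is proportional to
$$
\det(I-S_w)^{1/2}\exp\{y^TS_wy/(2\sigma^2)\}.
$$
The matrices $S_w$ are bounded, so we may differentiate under the integral:
$$
\operatorname{div}\hat\mu=E(\operatorname{tr}S_w\mid y)+\sigma^{-2}\operatorname{tr}\operatorname{Cov}(S_wy\mid y)\ge E(\operatorname{tr}S_w\mid y).
$$
The derivatives grow at most quadratically, and Stein's identity gives $\sigma^2E\operatorname{div}\hat\mu=\Gamma$.

The weighted ridge solution has fit $S_wy$ and satisfies $\sum_jw_j\beta_j^2=y^TS_w(I-S_w)y$. Lemma 1 at this solution gives
$$
Q(\tau)\le|\mu|^2+(y-2\mu)^TS_wy+\tau\operatorname{tr}S_w .
$$
The right side is affine in $S_w$. Its posterior mean is at most $|e|^2+g^T\hat\mu+\tau\operatorname{div}\hat\mu$. Hence $Q(\tau)\le R+\Delta+\tau\Gamma/\sigma^2\le Cn\tau\sqrt r$. ∎

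**Lemma 1.** *For all $b\in\mathbb R^p$, $w\in[0,\infty]^p$ and $\tau>0$,*
$$
Q(\tau)\le|Xb-\mu|^2+\sum_jw_jb_j^2+\tau\operatorname{tr}S_w .
$$

**Proof.** Fix all weights except $w_j$, and let $S^0$ be the matrix for $w_j=\infty$. Put $u=(I-S^0)x_j$ and $\kappa=x_j^Tu$. Minimizing over $\beta_j$ last gives
$$
S_w=S^0+\frac{uu^T}{\kappa+w_j}.
$$
If $\kappa=0$, then $u=0$ and the last term is omitted. So $S_w$ lies on the segment between the matrices for $w_j=\infty$ and $w_j=0$.

Repeating this for each $j$ shows that $S_w$ is a convex combination of projections $P_A$. Each $A$ may be reduced to a linearly independent set, so that $\operatorname{tr}P_A=|A|$. Hence
$$
Q(\tau)\le\mu^T(I-S_w)\mu+\tau\operatorname{tr}S_w.
$$
The definition of $S_w$ completes the proof. ∎

**Lemma 2.** *Assume A2. For every $b\in\mathbb R^p$ and $\tau>0$ there are weights $w$ with $\sum_jw_jb_j^2=\tau\operatorname{tr}S_w$ such that, for every random vector $g$ defined jointly with $\xi$,*
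$$
\operatorname{tr}S_w\le\frac{400}{v\sqrt\tau}\,E\sum_j|b_j||x_j^Tg|+\frac{4000}{v^2}\,E|\xi-g|^2 .
$$

**Proof.** *Step 1: the weights.* Set $w_j=\infty$ if $b_j=0$, and $w_j=0$ if $b_j\ne0$ and $x_j=0$. These indices contribute nothing. If no others remain, the claim is trivial.

For the remaining indices put $a_j=b_jx_j/\sqrt\tau$. On the positive orthant, the function
$$
t\mapsto\log\det\Big(I+\sum_j\frac{a_ja_j^T}{t_j}\Big)+\sum_jt_j
$$
tends to infinity when any $t_j$ tends to zero or infinity. It therefore has a minimizer. At that point, with $M=I+\sum_ja_ja_j^T/t_j$, differentiation gives $t_j^2=a_j^TM^{-1}a_j$.

Set $w_j=\tau t_j/b_j^2$. The vectors $\theta_j=M^{-1/2}a_j/t_j$ have unit length, and
$$
S:=S_w=I-M^{-1}=\sum_jt_j\theta_j\theta_j^T,\qquad D:=\operatorname{tr}S=\sum_jt_j .
$$
In particular, $\sum_jw_jb_j^2=\tau D$.

Define the seminorm $\|u\|=\sum_j|a_j^Tu|$ and the even convex function
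$$
\phi(x)=\min_u\big\{\|u\|+\tfrac12|x-u|^2\big\}.
$$
The Cauchy–Schwarz inequality gives
$$
\|M^{-1/2}x\|=\sum_jt_j|\theta_j^Tx|\le\sqrt{D\,x^TSx}. \tag{A.5}
$$

*Step 2: $D\le34E\phi(z)$ for $z\sim N(0,I)$.* We use the geometric Brascamp–Lieb inequality (Ball [1989]). If $u_i$ are unit vectors, $c_i>0$ and $\sum_ic_iu_iu_i^T=I$, then all integrable $f_i\ge0$ satisfy
$$
\int_{\mathbb R^n}\prod_if_i(u_i^Tx)^{c_i}\,dx\le\prod_i\Big(\int_{\mathbb R}f_i\Big)^{c_i}.
$$
Apply it to the decomposition $I=M^{-1}+\sum_jt_j\theta_j\theta_j^T$. Use $e^{-s^2/2}$ for the eigenvectors of $M^{-1}$, whose eigenvalues sum to $n-D$, and $e^{-3|s|}$ for the $\theta_j$. For
$$
f(x)=\exp\big\{-\tfrac12|M^{-1/2}x|^2-3\|M^{-1/2}x\|\big\}
$$
this gives
$$
\int f\le(2\pi)^{(n-D)/2}(2/3)^D\le(2\pi)^{n/2}e^{-D}. \tag{A.6}
$$

Let $u(z)$ be the minimizer defining $\phi(z)$, and put $h(z)=z-u(z)$. The proximal map $u$ is Lipschitz and is the gradient of a convex function. Define
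$$
T(z)=z+(M^{1/2}-I)u(z).
$$

The map $T$ is injective. Indeed, suppose $T(z)=T(z')$ and put $d=u(z)-u(z')$. Then
$$
0\le d^T(z-z')=-d^T(M^{1/2}-I)d .
$$
Since $M^{1/2}-I\succeq0$, we get $(M^{1/2}-I)d=0$, and so $z=z'$.

Almost everywhere, the Jacobian determinant of $T$ is $\det\{I+(M^{1/2}-I)\nabla u\}$. It is at least 1, because a product of two positive semidefinite matrices has nonnegative eigenvalues. The area formula gives $\int f\circ T\le\int f$. By (A.6),
$$
E\big[e^{|z|^2/2}f(T(z))\big]\le e^{-D}.
$$

Put $N=I-M^{-1/2}$ and $\tilde u=M^{-1/2}T(z)$, so that
$$
\tilde u=z-Nh=u+M^{-1/2}h .
$$
Jensen's inequality gives
$$
D\le\tfrac12E(|\tilde u|^2-|z|^2)+3E\|\tilde u\|.
$$
Let $V=E|h|^2$. Since $0\preceq N\preceq I$ and $\operatorname{tr}N^2\le D$, the first term is at most $\sqrt{DV}+V/2$. By (A.5), $E\|\tilde u\|\le E\|u\|+\sqrt{DV}$. Hence
$$
D\le4\sqrt{DV}+V/2+3E\|u\|.
$$
Using $4\sqrt{DV}\le D/2+8V$, we conclude that $D\le17V+6E\|u\|\le34E\phi(z)$.

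*Step 3: general scores.* Choose $u=M^{-1}x$ in the definition of $\phi$. By (A.5),
$$
\phi(x)\le\sqrt{D\,x^TSx}+\tfrac12x^TSx. \tag{A.7}
$$
Write $z=z^{(1)}+z^{(2)}$, where $z^{(1)}_i=z_i1\{|z_i|\le5\}$. The coordinates of $2z^{(2)}$ are independent and centered, with standard deviation $\delta<0.0079$. By (A.7),
$$
E\phi(2z^{(2)})\le(\delta+\delta^2/2)D\le0.008D.
$$
Convexity and Step 2 give $D/34\le\frac12E\phi(2z^{(1)})+0.004D$. Therefore $D\le20E\phi(2z^{(1)})$.

Let $\varepsilon$ be an independent vector of random signs, let $\xi'$ be an independent copy of $\xi$, and let $\circ$ denote the coordinatewise product. The function $s\mapsto E\phi(\varepsilon\circ s)$ is convex and even in each coordinate, so it is nondecreasing in each $|s_i|$. This fact, the bound $E|\xi_i|\ge v$ and Jensen's inequality give
$$
E\phi(2z^{(1)})\le E\phi(10\varepsilon)\le E\phi\Big(\frac{10\,\varepsilon\circ\xi}{v}\Big)\le E\phi\Big(\frac{10(\xi-\xi')}{v}\Big)\le E\phi\Big(\frac{20\xi}{v}\Big).
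$$
The third inequality uses $E\xi'=0$ and the fact that $\xi-\xi'$ has independent symmetric coordinates.

Finally, the choice $u=20g/v$ gives
$$
\phi(20\xi/v)\le20\|g\|/v+200|\xi-g|^2/v^2.
$$
Since $\|g\|=\tau^{-1/2}\sum_j|b_j||x_j^Tg|$, the lemma follows. ∎

## Proof of Theorem 2

This is the standard model selection argument. The modified loss is $a$-strongly convex, has a 2-Lipschitz derivative, and has the same scores at $\mu$.

Let $\hat\theta=X\hat\beta^{sub}$, let $\hat A$ be the support of $\hat\beta^{sub}$, and let $A^*$ attain $Q(\tau_0)$. Optimality gives
$$
\frac a2|\hat\theta-\mu|^2-\xi^T(\hat\theta-\mu)+\tau_0|\hat A|\le Q(\tau_0)-\xi^T(P_{A^*}\mu-\mu).
$$
Let $\Pi_A$ be the projection onto the span of $\mu$ and $\{x_j:j\in A\}$. Then
$$
\xi^T(\hat\theta-\mu)\le\frac{|\Pi_{\hat A}\xi|^2}{a}+\frac a4|\hat\theta-\mu|^2,
$$
and so
$$
\frac a4E|\hat\theta-\mu|^2\le Q(\tau_0)+\frac{4\sigma^2}{a}\,E\max_A\Big\{\frac{|\Pi_A\xi|^2}{4\sigma^2}-|A|\log(2p)\Big\}.
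$$

For an independent standard normal vector $z$, condition A3 gives
$$
Ee^{|\Pi_A\xi|^2/(4\sigma^2)}=Ee^{z^T\Pi_A\xi/(\sqrt2\sigma)}\le Ee^{|\Pi_Az|^2/4}\le2^{(|A|+1)/2}.
$$
By Jensen's inequality, the expected maximum is at most
$$
\log\Big\{\sqrt2\Big(1+\frac1{\sqrt2\,p}\Big)^p\Big\}<2.
$$
Thus $E|\hat\theta-\mu|^2\le4Q(\tau_0)/a+32\sigma^2/a^2$. Since $Q$ is nondecreasing, Theorem 1 with $\tau=\max\{1,\tau_0\}$ completes the proof. ∎

## Proof of Theorem 3

Let $e_0,\dots,e_{n-1}$ be the coordinate vectors, and put $R=nr$ and $\alpha=\sqrt{n/2}$. For $0<\eta^2\le p$, define
$$
x_j=e_0+\eta e_j,\qquad \mu=\frac\alpha p\sum_{j=1}^px_j .
$$
Then $n/2\le|\mu|^2\le n$.

Consider a vector $\beta$ with $m$ nonzero coordinates, where $1\le m\le p/2$, and write $\sum_j\beta_j=t\alpha$. Two applications of the Cauchy–Schwarz inequality give
$$
|X\beta-\mu|^2\ge\alpha^2\Big\{(1-t)^2+\frac{\eta^2}{m}\Big(t-\frac mp\Big)^2\Big\}\ge\frac{n}{8(1+m/\eta^2)}.
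$$
Treating the cases $m=0$, $m>p/2$, $m\le\eta^2$ and $m>\eta^2$ in turn, we obtain
$$
Q(\tau)\ge\tfrac1{16}\min\{n,\eta\sqrt{n\tau}\}\qquad(\tau\ge1). \tag{A.8}
$$

The vector $\mu$ is an eigenvector of $XX^T$ with eigenvalue $p+\eta^2$. The other $p-1$ nonzero eigenvalues equal $\eta^2$.

For part 1, take $\eta^2=R/8$ and the common weight $w=p\sqrt r/2$. The total squared error of ridge has expectation at most
$$
\frac{nw^2}{p^2}+1+\frac{p\eta^4}{w^2}\le\frac R4+1+\frac R8\le R.
$$

For part 2, take $\eta^2=\sqrt{Rp/8}\ge n\sqrt r/4$. The prescribed weights all equal $p+\eta^2$, so $2S_w\mu=\mu$. The total variance is at most $1+4\eta^4/p=1+R/2\le R$.

In both parts, (A.8) gives the stated lower bound. ∎

## Proof of Theorem 4

Put $R=nr$. In both constructions,
$$
\mathcal M=\Big\{\mu_\omega=\alpha e_0+\sum_{i=1}^N\omega_ie_i:\ \omega\in\{-1,1\}^N\Big\}
$$
for some $\alpha$ and some $N\le n/4$. Under the uniform prior on $\omega$, the problem splits into $N$ independent problems of estimating a sign in standard normal noise. Hence every estimator has maximum risk at least an absolute constant times $N/n$. If a construction uses fewer than $p$ columns, we repeat columns.

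**Part 1.** Set
$$
t=\lfloor\tfrac12\log_2p\rfloor,\quad \rho_0=rt,\quad s=\sqrt{\log(e/\rho_0)},\quad \eta^2=\frac R{2s^2},\quad m=\Big\lfloor\frac R{4s\sqrt{\rho_0}}\Big\rfloor .
$$
Then $\rho/3\le\rho_0\le\rho$. Since $s\sqrt{\rho_0}\le1$ and $R\ge4$, we have $m\ge1$. Thus $N=mt$ satisfies
$$
\frac{n\sqrt{\rho_0}}{8s}\le N\le\frac n4.
$$

Divide $\{1,\dots,N\}$ into $m$ blocks of size $t$. For each block $G$ and each sign pattern $\epsilon$ on it, include the column
$$
e_0+\frac\eta{\sqrt t}\sum_{i\in G}\epsilon_ie_i .
$$
There are $m2^t\le n\sqrt p\le p$ columns.

Given $\omega$, the $m$ columns agreeing with it have the form $e_0+\eta f_G$, with orthonormal vectors $f_G$. Their sum multiplied by $\sqrt t/\eta$ is $\mu_\omega$, with $\alpha^2=m^2t/\eta^2\le n/8$. Hence $|\mu_\omega|^2\le n$.

The oracle imposes $|\beta_j|\le\sqrt t/\eta$ on these columns and $\beta_j=0$ on all others. Every true nonzero coefficient is at its upper bound. So the error $e=\hat\mu-\mu_\omega$ is a nonpositive combination of the $m$ columns.

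With $z=y-\mu_\omega$, the projection inequality gives $|e|^2\le z^Te$. Consequently $|e|\le|z-u|$ for every $u$ whose inner products with these columns are nonnegative.

Choose $u$ with $e_0^Tu=\eta s$ and $f_G^Tu=\max\{f_G^Tz,-s\}$, and let $u$ agree with $z$ in the remaining orthogonal directions. Then
$$
E|e|^2\le1+\eta^2s^2+me^{-s^2/2}\le1+\frac R2+\frac R4\le R.
$$
The lower bound on $N$ proves part 1.

**Part 2.** By Bertrand's postulate there is a prime $q$ with $(\log p)/6\le q\le(\log p)/3$. Put
$$
N_0=\frac n4(rq^2)^{1/3}=\frac R4\,q^2(rq^2)^{-2/3}\ge q^2 .
$$
Let $N$ be the largest multiple of $q^2$ not exceeding $N_0$. Then $N_0/2\le N\le n/4$.

Identify $\{1,\dots,N\}$ with $N/q^2$ disjoint copies of the plane $\mathbb F_q^2$, and consider their nonvertical lines. There are $N$ such lines. Each has $q$ points, each point lies on $q$ of them, and two distinct lines share at most one point.

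Set $\alpha=\sqrt{n/2}$ and $\eta=N/(q\alpha)$. For each line $\ell$ and each sign pattern $\epsilon$ on it, include the column
$$
e_0+\eta\sum_{i\in\ell}\epsilon_ie_i .
$$
There are $N2^q\le p$ columns. The $N$ columns agreeing with $\omega$ sum to $\eta q\mu_\omega$, and $|\mu_\omega|^2\le n$.

The Gram matrix of these $N$ columns is $\mathbf 1\mathbf 1^T+\eta^2F$, where $F_{\ell\ell'}=|\ell\cap\ell'|$. The row sums of $F$ equal $q^2$, and
$$
\operatorname{tr}F^2=N\{q^2+q(q-1)\}\le2Nq^2 .
$$

The oracle uses only these columns, with $c=2$ and common weight $w=N+\eta^2q^2$, the row sum of their Gram matrix. Then $2S_w\mu_\omega=\mu_\omega$, so the estimator is unbiased. Its total variance is at most
$$
1+\frac{4\eta^4\operatorname{tr}F^2}{N^2}\le1+\frac{32N^3}{q^2n^2}\le1+\frac R2\le R.
$$
Finally, $N/n\ge(rq^2)^{1/3}/8$, which proves part 2. ∎
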